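# On the Solution Selected by the Distributed Stochastic Gradient Algorithm for Convex Optimization with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed one-projection algorithm of Yuan, Ho, and Hong for non-strongly convex optimization, and ask which solution it returns when there are many. Its step size and regularization weight are both of order $1/\sqrt t$, a case excluded by the usual theory of iterative regularization. For arbitrary nonsmooth convex problems over time-varying networks, we show that every node tracks a random walk on the solution set. The asymptotic mean-square tracking error is bounded, with a sharp constant, in terms of the noise variance in one subspace. Without noise, the algorithm converges to the least-norm solution, and no regularization of smaller order guarantees this. With isotropic noise, for problems including linear programs and polyhedrally constrained least squares, the iterates converge in law to a Gaussian distribution restricted to the solution set. Finally, an example shows that for other problems the selected solution can depend on the network.

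**Key words.** distributed convex optimization, stochastic gradient, iterative regularization, least-norm solution, reflected diffusion

**AMS subject classifications.** 93A14, 90C25, 62L20

## 1. Introduction

Consensus-based gradient methods let a network minimize a sum of private convex functions. Under a common constraint they usually project at every iteration, which can be expensive. Mahdavi et al. [12] showed in the centralized setting that one final projection suffices (see also [18]), and Yuan, Ho, and Hong [19] carried this idea to time-varying networks. For objectives that are not strongly convex, Algorithm 2 of [19] adds $\sigma_t\|x\|^2/2$ to each local function and takes steps of size $\beta_t$, with $\sigma_t=\beta_t=1/\sqrt t$. Its expected error in function value is $O(1/\sqrt T)$.

Such a problem may have many solutions. Bounds on function values, including the later ones in [13, 17], do not distinguish among them. A vanishing quadratic term is expected to select the solution of least norm, but the theorems of this kind for nonsmooth problems require $\beta_t/\sigma_t\to0$ [1, 2]. Their recent stochastic counterparts also work where the noise is negligible against the regularization [8, 14]. For the parameters of [19], the regularization, the noise, the oscillation of the subgradients, the disagreement among nodes, and the smoothing of the penalty all enter the usual distance estimate at the same order $1/t$.

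Finer descriptions of stochastic gradient iterates are available under regularity assumptions. Li, Wang, and Arora [11] obtained diffusion limits along a smooth manifold of minimizers of a smooth function. Davis, Drusvyatskiy, and Jiang [5] treated nonsmooth problems near an isolated solution lying on an active manifold. For nonsmooth convex potentials, the coupling argument of Lehec [9] gives a discretization error proportional to the sum of the squared steps. Here that sum does not vanish over $T/2\le t\le T$.

This paper addresses two questions: (i) Which solution does the algorithm of [19] select? (ii) Does the selection depend on the network? Our contributions are as follows.

- For every convex problem, we compare the algorithm with a random walk that depends only on the solution set and the averaged noise. The asymptotic bound contains no Lipschitz constant, penalty parameter, or network parameter, and its constant is sharp.
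- Without noise, we prove convergence to the least-norm solution when $\sigma_t=\kappa/\sqrt t$, for every $\kappa>0$. This fails for every sequence $\sigma_t=o(1/\sqrt t)$.
- With noise, we identify the limit laws of the iterates and of the output for two broad classes of problems. These laws do not depend on the communication graphs. Outside these classes, changing the weights of a two-node network can change the selection.

Section 2 gives the problem and the assumptions. Section 3 contains the convergence results, section 4 shows that they are sharp, and section 5 concludes. The lemmas are proved in the appendices.

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for the projection onto a convex set, and $P_{\mathcal L}$ for the orthogonal projector onto a subspace. We set $[a]_+=\max(a,0)$ and $[N]=\{1,\dots,N\}$. The symbol $\nabla f(x)$ denotes any subgradient, and UI means uniformly integrable.

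## 2. Problem setting and assumptions

A network of $N$ nodes solves

$$\text{minimize } f(x)=\sum_{i=1}^N f^i(x)\quad\text{subject to } x\in\mathcal X=\{x:g(x)\le0\},\tag{2.1}$$

where $f^i,g:\mathbb R^d\to\mathbb R$ are convex and $\emptyset\ne\mathcal X\subseteq\mathcal B=\{x:\|x\|\le R\}$. Let $\mathcal X^*$ be the solution set, $f^*$ the optimal value, and $x^*=\Pi_{\mathcal X^*}[0]$ the least-norm solution.

At time $t$ the nodes communicate through a deterministic matrix $W(t)$, and node $i$ observes a subgradient of $f^i$ with error $n_t^i$. Put $\xi_t=\frac1N\sum_i n_t^i$.

**Assumption 1.** Each $W(t)$ is doubly stochastic with positive diagonal, and its positive entries are at least $\nu>0$. For some integer $B$, the union of the graphs of $W(sB+1),\dots,W((s+1)B)$ is strongly connected for every $s\ge0$.

**Assumption 2.** On $\mathcal B$, the subgradients of $f^i$ and $g$ have norms at most $L_f$ and $L_g$, respectively.

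**Assumption 3.** For some $\rho>0$, we have $\rho\operatorname{dist}(x,\mathcal X)\le[g(x)]_+$ on $\mathcal B$.

**Assumption 4.** There is a filtration $(\mathcal F_t)$ such that the iterates and chosen subgradients at time $t$ are $\mathcal F_t$-measurable, $n_t^i$ is $\mathcal F_{t+1}$-measurable, and $\mathbf E[n_t^i\mid\mathcal F_t]=0$. The variables $\|n_t^i\|^2$ are UI over all nodes, times, and horizons.

**Remark 1.** Assumptions 1 and 2 are those of [19]. Assumption 3 follows from the conditions on $g$ imposed there [18, Lemma 1]. Uniform integrability slightly strengthens bounded variance. It holds for identically distributed noise of finite variance, and under any bounded moment of order above two. The noise may depend on the state and be correlated across nodes.

We associate three subspaces with (2.1):

$$\begin{aligned}
\mathcal L&=\operatorname{span}(\mathcal X^*-x^*),\\
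\mathcal V&=\{a:\text{for some }C,\ |\langle a,x-x^*\rangle|\le C(f(x)-f^*)\text{ for all }x\in\mathcal X\},\\
\mathcal M&=(\mathcal L+\mathcal V)^\perp .
\end{aligned}$$

They are mutually orthogonal. The space $\mathcal L$ is parallel to the solution set, and $\mathcal V$ consists of the directions that the optimality gap controls linearly. In the spirit of the $\mathcal{UV}$-decomposition [10], put $\mathcal U=\mathcal V^\perp=\mathcal L+\mathcal M$. Finally, define

$$m=\sup\mathbf E\|P_{\mathcal M}\xi_t\|^2,$$

where the supremum is over all times and horizons.

**Remark 2.** We have $\mathcal M=\{0\}$, and hence $m=0$, if $\mathcal X^*$ has an interior point. The same holds if $f-f^*\ge c\operatorname{dist}(\cdot,\mathcal X^*)$ on $\mathcal X$ for some $c>0$. This is the weak sharp minimum property [4], which holds whenever $f$ and $\mathcal X$ are polyhedral. For any problem, uncorrelated noises of variance at most $L_n^2$ give $m\le L_n^2/N$.

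## 3. The algorithm and convergence results

### 3.1. Tracking a random walk on the solution set

For $\kappa=1$, the following is Algorithm 2 of [19], with the parameters used in the proof of its Theorem 3.7.

> **Algorithm 1.** Regularized distributed stochastic gradient algorithm.
>
> **Input:** $x_1^i=0$, $\kappa>0$, $\beta_t=1/\sqrt t$, $\sigma_t=\kappa/\sqrt t$, $\gamma=1/\sqrt T$, and $\theta>L_f/\rho$.
>
> **Iteration** ($t=1,\dots,T$):
> 1. $\lambda_t^i=\theta/\big(1+\exp(-\theta g(x_t^i)/\gamma)\big)$
> 2. $z_t^i=x_t^i-\beta_t\big(\nabla f^i(x_t^i)+\sigma_tx_t^i+\lambda_t^i\nabla g(x_t^i)+n_t^i\big)$
> 3. $\hat x_{t+1}^i=\sum_j[W(t)]_{ij}z_t^j$ and $x_{t+1}^i=\Pi_{\mathcal B}[\hat x_{t+1}^i]$
>
> **Output:** $\tilde x_T^i=\Pi_{\mathcal X}\big[\frac1T\sum_{t=1}^Tx_t^i\big]$.

Let $y_t=\frac1N\sum_ix_t^i$ and $p_t^i=(\hat x_{t+1}^i-x_{t+1}^i)/\beta_t$. Double stochasticity gives

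$$y_{t+1}=\Big(1-\frac\kappa t\Big)y_t-\beta_t(q_t+\xi_t),\qquad q_t=\frac1N\sum_{i=1}^N\big(\nabla f^i(x_t^i)+\lambda_t^i\nabla g(x_t^i)+p_t^i\big).\tag{3.1}$$

Below, $C$ denotes a constant that may change from line to line and does not depend on the time or the horizon. We first bound the disagreement.

**Lemma 3.1.** Under Assumptions 1–4, there are random variables $Z_t\ge1$, with $Z_t^2$ UI, such that $\|n_t^i\|\le Z_t$, $\|p_t^i\|\le CZ_t$, and

$$D_t:=\max_{i}\max\big(\|x_t^i-y_t\|,\|x_{t+1}^i-y_t\|\big)\le C\beta_tZ_t.$$

*Proof.* See Appendix A.

We compare the algorithm with the projected random walk

$$v_1=x^*,\qquad v_{t+1}=\Pi_{\mathcal X^*}\big[(1-\kappa/t)v_t-\beta_t\xi_t\big],\qquad \bar v_T=\frac1T\sum_{t=1}^Tv_t.\tag{3.2}$$

**Theorem 3.2.** Under Assumptions 1–4, for every $i\in[N]$,

$$\limsup_{T\to\infty}\mathbf E\|x_T^i-v_T\|^2\le\frac m{2\kappa},\qquad \limsup_{T\to\infty}\mathbf E\|\tilde x_T^i-\bar v_T\|^2\le\frac m{2\kappa}.\tag{3.3}$$

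We need some preparation. Since $\mathcal X^*\subseteq x^*+\mathcal L$, the walk can be written as

$$v_{t+1}=v_t-P_{\mathcal L}(\kappa v_t/t+\beta_t\xi_t)-\beta_tk_t,\tag{3.4}$$

where $k_t\in\mathcal L$, $\|k_t\|\le CZ_t$, and $\langle k_t,v_{t+1}-u\rangle\ge0$ for all $u\in\mathcal X^*$.

Next, let $G=(f-f^*)/N+\theta[g]_+$. By Assumptions 2 and 3, for $x\in\mathcal B$,

$$G(x)\ge\frac{f(\Pi_{\mathcal X}[x])-f^*}N+(\theta\rho-L_f)\operatorname{dist}(x,\mathcal X).$$

Thus $G\ge0$ on $\mathcal B$, with zero set $\mathcal X^*$. Applying the definition of $\mathcal V$ at $\Pi_{\mathcal X}[x]$ to each vector of a basis also gives

$$\|P_{\mathcal V}(x-x^*)\|\le C\,G(x),\qquad x\in\mathcal B.\tag{3.5}$$

Fix $\delta\in(0,1)$, on which $C$ may now depend. Let $I_T=\{t:\delta T\le t<T\}$ and $\overline{\mathbf E}[X_t]=|I_T|^{-1}\sum_{t\in I_T}\mathbf E[X_t]$. In the limits below, the run attached to $T$ may have any horizon at least $T$, since we use only $\gamma\le\beta_T$.

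The proof rests on three lemmas, all under Assumptions 1–4. Lemma 3.3 is the basic subgradient estimate, and Lemma 3.4 collects its consequences. Lemma 3.5 is the key step: in the directions of $\mathcal U$, it replaces the error of order $\beta_t$ by a vanishing multiple of $\beta_t$.

**Lemma 3.3.** There are affine functions $\ell_t\le G$ on $\mathcal B$, with gradient $q_t$, such that for all $u\in\mathcal X^*$,

$$\langle q_t,y_t-u\rangle\ge G(y_t)+|\ell_t(u)|-C\beta_tZ_t^2.$$

*Proof.* See Appendix B.

**Lemma 3.4.** As $T\to\infty$:

(a) $\overline{\mathbf E}\big[G(y_t)+|\ell_t(x^*)|\big]\le C\beta_T$.

(b) $\varepsilon_T:=\min\big\{1,\max_{\delta T\le t\le T}(\operatorname{dist}(y_t,\mathcal X^*)+\beta_tZ_t)\big\}$ tends to zero in probability.

(c) The variables $\sum_{t\in I_T}\beta_t(\|P_{\mathcal L}q_t\|+\|k_t\|)$ are UI, and $\overline{\mathbf E}[\|P_{\mathcal L}q_t\|^2+\|k_t\|^2]\to0$.

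*Proof.* See Appendix C.

**Lemma 3.5.** There are random variables $\Delta_t\ge\|P_{\mathcal U}q_t\|$ with $\overline{\mathbf E}[\Delta_t^2]\to0$ such that for all $u\in\mathcal X^*$,

$$\langle q_t,P_{\mathcal U}(y_t-u)\rangle\ge-\Delta_t\big(\|P_{\mathcal V}(y_t-u)\|+C\beta_tZ_t\big).$$

*Proof.* See Appendix D.

*Proof of Theorem 3.2.* We first derive a recursion for a truncated distance, and then solve it.

(i) Put $e_t=y_t-v_t$ and $c=P_{\mathcal L^\perp}x^*$. By (3.1) and (3.4), $e_{t+1}=e_t-\beta_t\zeta_t$, where

$$\zeta_t=\kappa\beta_t(e_t+c)+q_t-k_t+P_{\mathcal L^\perp}\xi_t,\qquad\|\zeta_t\|\le CZ_t.$$

Fix $J\ge1$, on which $C$ will not depend, and define

$$\Phi(e)=\tfrac12\|P_{\mathcal U}e\|^2+\tfrac12\big[\|P_{\mathcal V}e\|-J\beta_T\big]_+^2.$$

Then $\nabla\Phi(e)=(1-\tau)P_{\mathcal U}e+\tau e$, where $\tau=[1-J\beta_T/\|P_{\mathcal V}e\|]_+$. Moreover, $(1-\tau)\|P_{\mathcal V}e\|\le J\beta_T$ and $\langle\nabla\Phi(e),e\rangle\ge2\Phi(e)$.

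Let $E_t$ be the event that $\|P_{\mathcal V}e_t\|$ or $\|P_{\mathcal V}e_{t+1}\|$ exceeds $J\beta_T$. Since $P_{\mathcal V}e_t=P_{\mathcal V}(y_t-x^*)$, Markov's inequality, (3.5), and Lemma 3.4(a) give $\overline{\mathbf E}[\mathbf 1_{E_t}]\le C/J$.

The second summand of $\Phi$ has a 1-Lipschitz gradient. Outside $E_t$, it vanishes together with its gradient at $e_t$ and $e_{t+1}$. Hence

$$\Phi(e_{t+1})\le\Phi(e_t)-\beta_t\langle\nabla\Phi(e_t),\zeta_t\rangle+\frac1{2t}\|P_{\mathcal U}\zeta_t\|^2+\frac CtZ_t^2\mathbf 1_{E_t}.\tag{3.6}$$

Lemmas 3.3 and 3.5 with $u=v_t$ give

$$\langle\nabla\Phi(e_t),q_t\rangle\ge-C\beta_t\big(\Delta_t(J+Z_t)+Z_t^2\mathbf 1_{E_t}\big).$$

Since $k_t\in\mathcal L$, $\langle k_t,\Pi_{\mathcal X^*}[y_t]-v_{t+1}\rangle\le0$, and $\|e_t\|\le2R$, we have

$$\langle\nabla\Phi(e_t),k_t\rangle=\langle e_t,k_t\rangle\le C\varepsilon_T\|k_t\|.\tag{3.7}$$

Also, $|\langle\nabla\Phi(e_t),c\rangle|\le R\|P_{\mathcal L^\perp}e_t\|\le C\varepsilon_T$, and $\langle\nabla\Phi(e_t),P_{\mathcal L^\perp}\xi_t\rangle$ has mean zero. Finally,

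$$\|P_{\mathcal U}\zeta_t-P_{\mathcal M}\xi_t\|\le C\beta_t+\Delta_t+\|k_t\|.$$

Substituting these estimates into (3.6) yields, for $t\in I_T$,

$$\mathbf E\Phi(e_{t+1})\le\Big(1-\frac{2\kappa}t\Big)\mathbf E\Phi(e_t)+\frac m{2t}+r_t,\tag{3.8}$$

where

$$r_t=\frac Ct\,\mathbf E\big[\varepsilon_T+J\Delta_t+Z_t(\beta_t+\Delta_t+\|k_t\|)+Z_t^2\mathbf 1_{E_t}\big]+C\,\mathbf E\big[\varepsilon_T\beta_t\|k_t\|\big].$$

(ii) Sum $r_t$ over $I_T$. The contribution of the last term tends to zero, because $\varepsilon_T\le1$ tends to zero in probability and $\sum_{I_T}\beta_t\|k_t\|$ is UI. By Lemmas 3.4 and 3.5 and the Cauchy–Schwarz inequality, so do the other contributions, except that of $Z_t^2\mathbf 1_{E_t}$. Uniform integrability bounds the latter by a quantity $\eta(J)$ that tends to zero as $J\to\infty$.

The recursion (3.8) without $r_t$ has fixed point $m/(4\kappa)$, and $\prod_{t\in I_T}(1-2\kappa/t)\to\delta^{2\kappa}$. Therefore

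$$\limsup_{T\to\infty}\mathbf E\Phi(e_T)\le\frac m{4\kappa}+2R^2\delta^{2\kappa}+\eta(J).$$

We have $\|e_T\|\le\sqrt{2\Phi(e_T)}+J\beta_T$ and $\mathbf E D_T^2\to0$. Letting $J\to\infty$ and then $\delta\to0$ proves the first inequality in (3.3).

Because the horizon was arbitrary, that inequality holds uniformly over all horizons at least $T$. Since $\bar v_T\in\mathcal X$,

$$\|\tilde x_T^i-\bar v_T\|^2\le\frac1T\sum_{t=1}^T\|x_t^i-v_t\|^2,$$

and the second inequality follows. ∎

Without noise, $m=0$. Also $v_t=x^*$ for all $t$, because $-x^*$ is normal to $\mathcal X^*$ at $x^*$. This gives the following corollary.

**Corollary 3.6.** Let Assumptions 1–3 hold and let the subgradients be noise-free. For every $\kappa>0$, every node $i$, and every choice of subgradients, $x_T^i\to x^*$ and $\tilde x_T^i\to x^*$.

**Remark 3.** The analyses in [1, 2] need $\beta_t/\sigma_t\to0$ to absorb the squared subgradient norms. No dimension-free argument can dispense with this. For $f(x)=\sup_jx_j$ on $\ell^2$, with the constraint inactive and $\kappa=1$, one may take the $t$th basis vector as the subgradient at time $t$. Then $\|x_{t+1}\|^2=t^{-2}\sum_{s\le t}s\to1/2$, although $x^*=0$.

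### 3.2. The limit distribution

When $m=0$, the algorithm and the walk (3.2) are asymptotically identical. This remains true for a class of problems in which $m$ can be positive. The class includes least squares and logistic regression, with or without an $\ell_1$ term, over a polytope.

**Theorem 3.7.** Let Assumptions 1–4 hold, with $\mathcal X$ in the interior of $\mathcal B$. Suppose that $f^i(x)=\varphi^i(H^ix)+\psi^i(x)$, where $H^i$ is a matrix, $\varphi^i$ is finite and strictly convex, and $\psi^i$ and $g$ are maxima of finitely many affine functions. Then both expectations in (3.3) tend to zero.

*Proof.* Convex functions whose sum is constant on $\mathcal X^*$ are affine there. Strict convexity thus gives $H^i\mathcal L=\{0\}$. Consequently $\sum_i\psi^i$ is constant on $\mathcal X^*$, and every subgradient of $\varphi^i\circ H^i$ is orthogonal to $\mathcal L$.

Fix $\epsilon>0$. Each $\bar x\in\mathcal X^*$ is the center of an open ball in $\mathcal B$, of radius at most $\epsilon$, on which $\partial\psi^i\subseteq\partial\psi^i(\bar x)$ for all $i$ and $\partial g\subseteq\partial g(\bar x)$. If $g(\bar x)<0$, we also require $g\le g(\bar x)/2$ on the ball. Cover $\mathcal X^*$ by finitely many such balls.

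By Lemmas 3.1 and 3.4(b), with probability tending to one, for each $t\in I_T$ one of these balls contains $y_t$ and all $x_t^i,x_{t+1}^i$. Then $p_t^i=0$. If $\bar x$ is the center of that ball, the subgradient inequalities at $\bar x$ give

$$\langle q_t,v_t-\bar x\rangle\le\frac1N\sum_i\lambda_t^i\,|g(\bar x)|\le Ce^{-b/\gamma},$$

where $b>0$ depends only on the cover. Since $v_t-\bar x\in\mathcal L$, it follows that

$$\langle P_{\mathcal L}q_t,e_t\rangle\ge-\epsilon\|P_{\mathcal L}q_t\|-Ce^{-b/\gamma}.$$

On the exceptional event we use the lower bound $-2R\|P_{\mathcal L}q_t\|$.

Now $P_{\mathcal L}e_{t+1}=(1-\kappa/t)P_{\mathcal L}e_t-\beta_t(P_{\mathcal L}q_t-k_t)$. Squaring, and using (3.7) and Lemma 3.4(c), gives

$$\mathbf E\|P_{\mathcal L}e_{t+1}\|^2\le(1-2\kappa/t)\,\mathbf E\|P_{\mathcal L}e_t\|^2+r_t',$$

with $r_t'\ge0$ and $\limsup_T\sum_{I_T}r_t'\le C\epsilon$. Iterate, and let $T\to\infty$, $\epsilon\to0$, and $\delta\to0$ in this order. We get $\mathbf E\|P_{\mathcal L}e_T\|^2\to0$. Since $\|P_{\mathcal L^\perp}e_T\|\le C\varepsilon_T$, we conclude as in Theorem 3.2. ∎

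It remains to identify the limit of the walk. Given a covariance matrix $\Sigma$, consider the reflected Ornstein–Uhlenbeck process

$$dY=-\kappa P_{\mathcal L}Y\,d\tau+d\Xi-dK,\qquad Y(\tau)\in\mathcal X^*.\tag{3.9}$$

Here $\Xi$ is a Brownian motion with covariance $P_{\mathcal L}\Sigma P_{\mathcal L}$. The process $K$ is continuous, $\mathcal L$-valued, and locally of bounded variation, and $dK$ is an outward normal to $\mathcal X^*$ at $Y$.

Reflected equations with Lipschitz coefficients on a convex body have unique strong solutions [15]. Two solutions of (3.9) driven by the same $\Xi$ approach each other at rate $e^{-\kappa\tau}$, so there is a unique invariant law $\pi$. For the stationary solution, let $\bar\pi$ be the law of $\int_{-\infty}^0e^\tau Y(\tau)\,d\tau$. Write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Theorem 3.8.** Let Assumptions 1–4 hold, and suppose that $\mathbf E[\xi_t\xi_t^\top\mid\mathcal F_t]=\Sigma$. For every $i\in[N]$,

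$$\limsup_{T\to\infty}\mathcal W_2^2(\operatorname{law}x_T^i,\pi)\le\frac m{2\kappa},\qquad\limsup_{T\to\infty}\mathcal W_2^2(\operatorname{law}\tilde x_T^i,\bar\pi)\le\frac m{2\kappa}.$$

If $m=0$, or under the hypotheses of Theorem 3.7, $x_T^i$ converges in law to $\pi$ and $\tilde x_T^i$ converges in law to $\bar\pi$.

*Proof.* All variables are bounded, so it suffices to show that $v_T$ and $\bar v_T$ converge in law to $\pi$ and $\bar\pi$. We use Tanaka's comparison argument [15].

Fix $a>0$ and put $v(\tau)=v_{\lfloor Te^\tau\rfloor}$ on $[-a,0]$. By (3.4),

$$dv=-\kappa P_{\mathcal L}v\,d\tau+d\Xi_T-dK_T.$$

Here $K_T$ is the partial sum of the $\beta_tk_t$, and $\Xi_T$ differs uniformly by $o(1)$ from the partial sum of the $-\beta_tP_{\mathcal L}\xi_t$. The conditional covariances of the latter increments sum to $(\tau+a+o(1))P_{\mathcal L}\Sigma P_{\mathcal L}$, and Assumption 4 gives the Lindeberg condition. By the martingale functional central limit theorem [7, Theorem VIII.3.33], $\Xi_T$ converges in law to $\Xi$, started from zero at time $-a$.

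We may therefore couple the walk with a stationary solution of (3.9) so that $\eta_T=\sup\|\Xi_T-\Xi\|\to0$ in probability. The process $F=v-Y-(\Xi_T-\Xi)$ has bounded variation. Evaluating integrands after each jump, we have $d\|F\|^2\le2\langle F,dF\rangle$ and $\langle v-Y,dK_T-dK\rangle\ge0$. Thus

$$d\|F\|^2\le-2\kappa\|F\|^2d\tau+2\eta_T\big(\kappa\|F\|\,d\tau+\|dK_T\|+\|dK\|\big).$$

The total variation of $K_T$ is bounded in probability by Lemma 3.4(c). Hence $\|v(\tau)-Y(\tau)\|\le2Re^{-\kappa(\tau+a)}+o(1)$ uniformly on $[-a,0]$, in probability. Also, $\bar v_T$ differs from $\int_{-a}^0e^\tau v(\tau)\,d\tau$ by at most $Re^{-a}+o(1)$. Letting $a\to\infty$ proves both limits. ∎

**Remark 4.** Suppose the noises are independent with covariance $s^2I$, $s>0$, so that $\Sigma=s^2I/N$. Then (3.9) is a reflected Langevin diffusion, whose invariant law (see [3]) is

$$\pi(dx)\propto\exp\big(-\kappa N\|x\|^2/s^2\big)\,dx\qquad\text{on }\mathcal X^*.$$

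For the problems of Remark 2 and Theorem 3.7, each node therefore samples from a Gaussian restricted to the solution set. The mean output tends to the mean of $\pi$, which lies in the relative interior of $\mathcal X^*$ even when $x^*$ is a vertex.

## 4. Examples

In this section, $g(x)=\max(\|x\|,R-1)-R$. Then $\mathcal X=\mathcal B$, $\rho=1$, and the penalty gradient vanishes when $\|x\|<R-1$.

**Proposition 4.1.** The constant $1/2$ in the first inequality of (3.3) cannot be reduced.

*Proof.* Take $N=\kappa=1$, $R=5$, and $\theta=2$. For $r\in(1,2]$ and small $\epsilon>0$, let

$$f(u,w)=\max_{|s|\le1}\{sw-|s|^r(u+\epsilon)/r\}.$$

Let the noise be $(0,\omega_t)$, where the $\omega_t$ are independent random signs. Then $\mathcal X^*=[-\epsilon,5]\times\{0\}$, $m=1$, and $v_t=0$.

The regularization, penalty, and ball projection only multiply the iterate by nonnegative factors, so $u_t\ge0$. By Lemma 3.4(b), $\max_{\delta T\le t\le T}|w_t|\to0$ in probability. When $|w_t|\le\epsilon$, the maximizer $s_t$ satisfies $|s_t|^r(u_t+\epsilon)=s_tw_t$.

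Put $Q_t=(u_t+\epsilon)^2+w_t^2/r$ and $w_t'=(1-1/t)w_t-\beta_ts_t$. If $|w_t|\le\epsilon$, $\|x_t\|<4$, and $t$ is large, the terms $s_tw_t$ cancel on expanding the squares, and

$$Q_{t+1}\ge\Big(1-\frac2t\Big)Q_t+\frac1{rt}-\frac2r\beta_tw_t'\omega_t.$$

The last terms are martingale differences whose total variance over $I_T$ tends to zero. By Doob's inequality, their partial sums with bounded deterministic weights vanish uniformly in probability.

Iterate from just after the last $t\in I_T$ with $\|x_t\|\ge4$, when $Q\ge1$, or from the start of $I_T$ if there is no such time. We obtain $Q_T\ge(1-\delta^2)/(2r)-o(1)$ in probability. Hence $\liminf_T\mathbf E\|x_T-v_T\|^2\ge((2r)^{-1/2}-\epsilon)^2$. This tends to $1/2$ as $r\to1$ and $\epsilon\to0$. ∎

The next example shows that, when $m>0$, a network-independent limit law need not exist.

**Proposition 4.2.** There are a problem and a noise sequence with $N=2$, $d=3$, and $\kappa=1$, and two constant weight matrices, with the following property. The mean of the first coordinate of the output has lower limit at least $1/84$ for one matrix and upper limit at most $1/1056$ for the other.

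*Proof.* Let $a(u)=2+\min(u,1)$ and $\varphi(u,w)=\max_{|s|\le1}\{sw-s^2a(u)/2\}$. This function is convex and equals $w^2/(2a(u))$ when $u\ge0$ and $|w|\le2$. Take $R=201$ and

$$f^1=\frac{w^2}4+z+[z+\varphi(u,w)]_+,\quad f^2(u,w,z)=f^1(u,w,-z),\quad W=\frac12\begin{pmatrix}1+\vartheta&1-\vartheta\\1-\vartheta&1+\vartheta\end{pmatrix},$$

with $\vartheta\in\{0,0.99\}$. Both nodes receive the noise $(0,\omega_t,0)$, with independent random signs $\omega_t$. At the kinks of $[\cdot]_+$ and $a$, choose slope zero.

By symmetry, $x_t^1=(u_t,w_t,z_t)$ and $x_t^2=(u_t,w_t,-z_t)$. With $a_t=a(u_t)$ and $\chi_t=\mathbf 1\{z_t+\varphi(u_t,w_t)>0\}$,

$$\begin{aligned}
u_{t+1}&=(1-1/t)u_t+\beta_t\chi_t\mathbf 1\{u_t<1\}\,w_t^2/(2a_t^2),\\
w_{t+1}&=\big(1-1/t-\beta_t(1/2+\chi_t/a_t)\big)w_t-\beta_t\omega_t,\\
z_{t+1}&=\vartheta\big((1-1/t)z_t-\beta_t(1+\chi_t)\big).
\end{aligned}$$

Indeed, induction gives $0\le u_t\le3/2$, $|w_t|\le2$, and $-198\le z_t\le0$, so the constraint never acts.

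The multiplier of $w_t$ is $\mathcal F_t$-measurable and lies in $[1-\beta_t-1/t,\,1-\beta_t/2]$. Taking second and fourth moments, and using $\beta_t/\beta_{t+1}=1+O(\beta_t^2)$, gives

$$(\tfrac12-o(1))\beta_t\le\mathbf Ew_t^2\le(1+o(1))\beta_t,\qquad\mathbf Ew_t^4\le(3+o(1))\beta_t^2.$$

If $\vartheta=0$, then $z_t=0$ and $\chi_t=1$ whenever $w_t\ne0$. Using $a_t\le3$ and $w_t^2\mathbf 1\{u_t\ge1\}\le w_t^4/(12\beta_t)+3\beta_tu_t$, we obtain

$$\mathbf Eu_{t+1}\ge\Big(1-\frac7{6t}\Big)\mathbf Eu_t+\frac{1-o(1)}{72t}.$$

Thus $\liminf_t\mathbf Eu_t\ge1/84$.

If $\vartheta=0.99$, then $|z_t|\ge(99-o(1))\beta_t$ on every path, and $\chi_t=1$ forces $w_t^2\ge4|z_t|$. Hence

$$\mathbf Eu_{t+1}\le\Big(1-\frac1t\Big)\mathbf Eu_t+\frac{3+o(1)}{32\cdot99\,t}.$$

Thus $\limsup_t\mathbf Eu_t\le1/1056$. Both bounds pass to time averages. ∎

Finally, the regularization in Corollary 3.6 has the smallest possible order.

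**Proposition 4.3.** Replace the weights in Algorithm 1 by any nonnegative sequence $\sigma_t=o(1/\sqrt t)$. There are a noise-free problem with $N=1$ and $d=5$, and a choice of subgradients, for which neither $x_T$ nor $\tilde x_T$ converges to $x^*$.

*Proof.* Take $R=5$ and put $\mu_t=\beta_t\sigma_t=o(1/t)$. In the positive part of the unit sphere of $\mathbb R^4$, choose caps $\mathcal C_1,\mathcal C_2,\dots$, each at positive distance from the union of the others. A cap holds of order $n^3$ points that are $1/n$ apart. For a large integer $n_l$, we can therefore choose $n_l^2$ points in $\mathcal C_l$ at distance at least $1/n_l$ from one another and from the other caps. For such a point $b$, put $\delta_b=1/(2n_l^2)$. Every other chosen point $b'$ satisfies $0\le\langle b,b'\rangle\le1-\delta_b$.

Choose disjoint successive stages $[T_l,2^{n_l^2+1}T_l]$, with $T_l\ge100$ even. Take them so late that $\mu_t\le1/2$ for $t\ge T_1$ and $\sum\mu_t\le1/2$ over each stage. Assign the points $b$ of $\mathcal C_l$ to the first $n_l^2$ dyadic blocks $[T_b,2T_b)$ of stage $l$. Set $\eta_b=\delta_b/\sqrt{2T_b}$ and

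$$f(z,w)=\sup_b\max\{0,\,-2\langle b,z\rangle,\,\langle b,z\rangle-\eta_bw\}.$$

This function is convex and 2-Lipschitz, and $x^*=0$.

At $(0,w)$ with $w\ge0$, every vector $(-sb,0)$ with $0\le s\le2$ is a subgradient. Suppose $x_t=(0,w)$, where $0\le w\le1$ and $t$ is an even time in the block of $b$. Choose $s=\beta_{t+1}/(\beta_t(1-\mu_{t+1}))$. Then $x_{t+1}=(\alpha b,(1-\mu_t)w)$, with $\alpha=s\beta_t\ge\beta_{t+1}$. Since $\eta_bw\le\alpha\delta_b$, the vector $(b,-\eta_b)$ is a subgradient at $x_{t+1}$. Choosing it gives

$$x_{t+2}=\big(0,\,(1-\mu_{t+1})(1-\mu_t)w+\beta_{t+1}\eta_b\big).$$

Repeat these double steps through the assigned blocks, stopping for the rest of the stage if $w$ exceeds one. At all other times choose the zero subgradient. The iterates have norm below two, so the constraint never acts.

A completed block adds at least $\delta_b/4$ to $w$, so a completed stage adds at least $1/8$. The factors $1-\mu_t$ of a stage have product at least $1/2$. Whether or not we stop early, $w_t\ge1/16$ throughout the last dyadic block, including its endpoint. At the end of every stage, therefore, $\|x_T\|\ge1/16$ and $\|\tilde x_T\|\ge1/32$. ∎

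## 5. Conclusion

We studied the solution selected by the regularized one-projection algorithm of [19]. Without noise it finds the least-norm solution of every convex problem, and its regularization has the smallest order that guarantees this. With noise it tracks a random walk on the solution set, up to a sharp bound, and the limit laws are identified for the problems of Remark 2 and Theorem 3.7. Our results give no convergence rates. It also remains to describe the limit laws, where they exist, for the other problems; by Proposition 4.2, such a description must involve the network.

## Appendix A. Proof of Lemma 3.1

Under Assumption 1 there is $\varsigma\in(0,1)$ such that $|[W(t)\cdots W(s)]_{ij}-1/N|\le C\varsigma^{t-s}$ for $t\ge s$ (see [19, Lemma A.1]).

Let $a_t=1+\sum_i\|n_t^i\|$, so that $\|z_t^i-x_t^i\|\le C\beta_ta_t$. Since $\sum_j[W(t)]_{ij}x_t^j\in\mathcal B$, we have $\|p_t^i\|\le Ca_t$. Thus $x_{t+1}^i$ differs from $\sum_j[W(t)]_{ij}x_t^j$ by at most $C\beta_ta_t$. Unrolling from $x_1^i=0$ gives

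$$D_t\le C\sum_{s\le t}\varsigma^{t-s}\beta_sa_s.$$

Since $\beta_s\le(1+t-s)\beta_t$, we may take $Z_t=\sum_{s\le t}(1+t-s)\varsigma^{t-s}a_s$. By Jensen's inequality, $Z_t^2\le C\sum_{s\le t}(1+t-s)\varsigma^{t-s}a_s^2$, which is UI. ∎

## Appendix B. Proof of Lemma 3.3

Let $S(p)=-p\ln p-(1-p)\ln(1-p)$. Let $\mathcal A$ be the set of tuples $A=(\lambda^i,h^i,\ell^{i1},\ell^{i2},\ell^{i3})_{i\in[N]}$ in which $\lambda^i\in[0,\theta]$, $h^i=S(\lambda^i/\theta)$, and the $\ell^{ij}$ are affine functions satisfying

$$\ell^{i1}\le f^i,\qquad\ell^{i2}\le\lambda^ig,\qquad\ell^{i3}\le0\qquad\text{on }\mathcal B.$$

Give an affine function the norm $\|\nabla\ell\|+|\ell(0)|$, and a tuple the sum of the norms of its entries. Then $\mathcal A$ is a closed subset of a finite-dimensional space. For $A\in\mathcal A$, the function $\ell_A=\frac1N(\sum_{i,j}\ell^{ij}-f^*)$ satisfies $\ell_A\le G$ on $\mathcal B$.

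Iteration $t$ defines a tuple $A_t\in\mathcal A$ with multipliers $\lambda_t^i$ and

$$\begin{aligned}
\ell_t^{i1}(x)&=f^i(x_t^i)+\langle\nabla f^i(x_t^i),x-x_t^i\rangle,\\
\ell_t^{i2}(x)&=\lambda_t^i\big(g(x_t^i)+\langle\nabla g(x_t^i),x-x_t^i\rangle\big),\\
\ell_t^{i3}(x)&=\langle p_t^i,x-x_{t+1}^i\rangle.
\end{aligned}$$

We have $\|A_t\|\le CZ_t$, and $\ell_t:=\ell_{A_t}$ has gradient $q_t$.

Let $A\in\mathcal A$ be arbitrary. Then $\ell_t^{i1}\ge\ell^{i1}$ at $x_t^i$, and $\ell_t^{i3}\ge\ell^{i3}$ at $x_{t+1}^i$. Since $\lambda_t^i$ maximizes $\lambda g(x_t^i)+\gamma S(\lambda/\theta)$ over $[0,\theta]$, we also have $\ell_t^{i2}\ge\ell^{i2}-\gamma|h_t^i-h^i|$ at $x_t^i$. All these points are within $D_t$ of $y_t$. Therefore, for every $w\in\mathbb R^d$,

$$\ell_t(w)\ge\ell_A(w)-\|A_t-A\|\big(\|w-y_t\|+D_t+\gamma\big).\tag{B.1}$$

Take $w=y_t$, and build $A$ from tangents at $y_t$, with $\lambda^i=\theta\mathbf 1\{g(y_t)>0\}$ and $\ell^{i3}=0$. Then $\|A\|\le C$ and $\ell_A(y_t)=G(y_t)$, so $\ell_t(y_t)\ge G(y_t)-C\beta_tZ_t^2$. For $u\in\mathcal X^*$, we have $\ell_t(u)\le0$ and $\langle q_t,y_t-u\rangle=\ell_t(y_t)-\ell_t(u)$. The lemma follows. ∎

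## Appendix C. Proof of Lemma 3.4

By (3.1), for every $u\in\mathcal X^*$,

$$\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\beta_t\langle q_t+\xi_t,y_t-u\rangle+C\beta_t^2Z_t^2.\tag{C.1}$$

(a) Take $u=x^*$, apply Lemma 3.3, take expectations, and sum over $I_T$. This gives $\sum_{I_T}\beta_t\mathbf E[G(y_t)+|\ell_t(x^*)|]\le C$, which implies (a).

(b) Divide $[\delta T/2,T]$ into $n$ equal intervals, with $n$ large and fixed. By (a) with $\delta/2$, the $j$th interval contains a deterministic time $s_j$ with $\mathbf EG(y_{s_j})\to0$. Since $G$ is continuous on the compact set $\mathcal B$, $\operatorname{dist}(y_{s_j},\mathcal X^*)\to0$ in probability.

Put $s_{n+1}=T$. The blocks $[s_j,s_{j+1}]$ cover $[\delta T,T]$, and $\sum\beta_t^2\le C/n$ on each. For $t$ in the $j$th block, (C.1) and Lemma 3.3 with $u_j=\Pi_{\mathcal X^*}[y_{s_j}]$ give

$$\operatorname{dist}(y_t,\mathcal X^*)^2\le\operatorname{dist}(y_{s_j},\mathcal X^*)^2+2\Big|\sum_{s=s_j}^{t-1}\beta_s\langle\xi_s,y_s-u_j\rangle\Big|+C\sum_{s=s_j}^{t-1}\beta_s^2Z_s^2.$$

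Fix $K>0$ and let $\eta_K=\sup\mathbf E[Z_s^2;Z_s>K]$. By truncating and recentering, split $\xi_s$ into two martingale differences, one bounded by $2K$ and the other with second moment at most $\eta_K$. On each block, apply the maximal Azuma–Hoeffding inequality [6] to the first and Doob's $L^2$ inequality to the second. Split $Z_s^2$ according to whether $Z_s\le K$, and apply Markov's inequality to the unbounded part. For $\epsilon>0$ and $n>CK^2/\epsilon$, we obtain

$$\limsup_{T\to\infty}\mathbf P\Big(\max_{\delta T\le t\le T}\operatorname{dist}(y_t,\mathcal X^*)^2>\epsilon\Big)\le2n\,e^{-\epsilon^2n/(CK^2)}+C\eta_K(\epsilon^{-1}+\epsilon^{-2}).$$

The right side vanishes on letting $n\to\infty$ and then $K\to\infty$. Also,

$$\mathbf P\Big(\max_{\delta T\le t\le T}\beta_tZ_t>\epsilon\Big)\le\epsilon^{-2}\sum_{\delta T\le t\le T}\beta_t^2\,\mathbf E[Z_t^2;Z_t>\epsilon/\beta_t]\to0.$$

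(c) Choose $u_0$ and $r_0>0$ such that $\mathcal X^*$ contains the ball of radius $r_0$ about $u_0$ in $u_0+\mathcal L$. Applying Lemma 3.3 to all points of this ball gives

$$r_0\|P_{\mathcal L}q_t\|\le\langle q_t,y_t-u_0\rangle+C\beta_tZ_t^2.$$

Summing (C.1) with $u=u_0$ then yields

$$2r_0\sum_{I_T}\beta_t\|P_{\mathcal L}q_t\|\le4R^2+2\Big|\sum_{I_T}\beta_t\langle\xi_t,y_t-u_0\rangle\Big|+C\sum_{I_T}\beta_t^2Z_t^2.$$

The martingale is bounded in $L^2$ and the last sum is UI, so the left side is UI.

The same argument applies to $k_t$. Indeed, (3.4) gives $\langle k_t,v_t-u\rangle\ge-C\beta_tZ_t^2$ for $u\in\mathcal X^*$, and it gives (C.1) with $(v_t,k_t)$ in place of $(y_t,q_t)$.

In particular, $\overline{\mathbf E}[\|P_{\mathcal L}q_t\|+\|k_t\|]\le C\beta_T$. Both norms are at most $CZ_t$, so uniform integrability gives convergence of the second moments. ∎

## Appendix D. Proof of Lemma 3.5

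We use the principle that convergence in mean to an extreme point forces strong convergence (cf. Visintin [16]).

By (3.1), $\mathbf Eq_t=\sqrt t\,\mathbf E[y_t-y_{t+1}]-\kappa\beta_t\mathbf Ey_t$. Since $\|y_t\|\le R$, summation by parts gives $\|\overline{\mathbf E}q_t\|\le C/\sqrt T$. Together with Lemma 3.4(a), this shows that the affine function $\overline{\mathbf E}\ell_t$ tends to zero.

Draw $t$ uniformly from $I_T$, independently of the run. The variables $\|A_t\|^2$ from Appendix B are UI. Every sequence of values of $T$ tending to infinity thus has a subsequence along which $A_t$ converges in law to a random tuple $A$. We have $A\in\mathcal A$ almost surely, and $\mathbf E\ell_A=0$.

For any event $E$, let $\ell'=\mathbf E[\ell_A\mathbf 1_E]$. Since $\ell_A\le G$ and $G\ge0$ on $\mathcal B$,

$$\ell'\le G\qquad\text{and}\qquad-\ell'=\mathbf E[\ell_A\mathbf 1_{E^c}]\le G.$$

Hence $|\ell'|\le(f-f^*)/N$ on $\mathcal X$. By the definition of $\mathcal V$, the function $\ell'$ belongs to the linear space $\mathcal N=\{\langle a,\cdot-x^*\rangle:a\in\mathcal V\}$. As $E$ was arbitrary, $\ell_A\in\mathcal N$ almost surely.

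The closed set $\mathcal A_0=\{A\in\mathcal A:\ell_A\in\mathcal N\}$ is therefore nonempty and carries every subsequential limit law. Put $\Delta_t=\operatorname{dist}(A_t,\mathcal A_0)$. Then $\Delta_t\to0$ in probability under the averaged law, and $\Delta_t\le CZ_t$. Thus $\overline{\mathbf E}\Delta_t^2\to0$.

Let $A\in\mathcal A_0$ be nearest to $A_t$, with $\ell_A=\langle a,\cdot-x^*\rangle$. Then $\|P_{\mathcal U}q_t\|=\|P_{\mathcal U}(q_t-a)\|\le\Delta_t$.

Given $u\in\mathcal X^*$, put $w=u+P_{\mathcal U}(y_t-u)$. Since $w-x^*\in\mathcal U$, we have $\ell_A(w)=0$. Moreover, $\|w-y_t\|=\|P_{\mathcal V}(y_t-u)\|$ and $\ell_t(u)\le0$. By (B.1),

$$\langle q_t,P_{\mathcal U}(y_t-u)\rangle=\ell_t(w)-\ell_t(u)\ge-\Delta_t\big(\|P_{\mathcal V}(y_t-u)\|+D_t+\gamma\big).$$

Since $D_t+\gamma\le C\beta_tZ_t$, the lemma follows. ∎
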